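# On the Sharp Plug-in Property for Derivative Estimation in the Supremum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Li showed that a single kernel ridge regression (KRR) fit, differentiated repeatedly, estimates the derivatives of a regression function at nearly the minimax rates. We ask whether a single fit can attain the exact minimax *constants* under the $L_\infty$ norm. On periodic Sobolev balls in any dimension, the answer is yes. We determine the constants and attain them for all mixed partial derivatives at once by locally averaging two KRR fits. On Hölder balls, the answer is no: no estimator, linear or not, attains the Korostelev–Donoho constants for two different derivative orders. We also find the exact $L_\infty$ constant on Sobolev balls among estimators that are rate-optimal in $L_2$. For the regression function itself, this constraint costs nothing if and only if the ratio of smoothness to dimension is at least $2.387\ldots$.

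## 1 Introduction

Slopes and curvatures of a regression function are often as important as its values. A practitioner who reports them would like them to be the slopes and curvatures of the reported curve. Liu and Li (2023) showed that KRR permits this, with one regularization parameter that is nearly rate-optimal for every derivative order. Following Bickel and Ritov (2003), they called this a *plug-in property*. Their general bounds use the $L_\infty$ norm, and their $L_2$ rates cover Sobolev and Hölder-type classes alike.

Rates leave open whether using one curve has a cost. In this article we ask whether the derivatives of one estimator can all be asymptotically minimax in $L_\infty$, constants included. We find that they can on Sobolev balls and cannot on Hölder balls.

The difference comes from where bias and noise occur. A function in a Sobolev ball can be maximally rough at only a few locations, and the noise at those locations is typically far below its maximum. Locally, the data therefore look like pure signal or pure noise, and one rule handles both cases optimally for every derivative. A Hölder function can be rough everywhere. Extreme signal then meets extreme noise, and different derivatives call for incompatible compromises.

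### 1.1 Related work

Optimal rates for derivatives go back to Stone (1982). Further rate results for KRR are given by Fischer and Steinwart (2020), Tuo and Zou (2024), and Hou and Li (2026). Hou and Li obtain optimal uniform rates for derivatives on Hölder balls, and note that the best tuning constants may depend on the order.

Under $L_2$ loss, Efromovich (1998) constructed one estimator that is sharp for a Sobolev function and its derivatives, and showed that linear estimators cannot do this. Under $L_\infty$ loss on Hölder balls, the exact constant for a single order is due to Korostelev (1993) and Donoho (1994); Gaïffas (2007) treats random design. On Sobolev classes, Tsybakov (1998) found sharp *adaptive* constants and bounded their loss of efficiency relative to known smoothness. We are not aware of an exact evaluation of the minimax $L_\infty$ risk on a fixed Sobolev ball, or of results on simultaneous sharpness in $L_\infty$.

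Cai, Low and Zhao (2007) studied trade-offs between integrated and pointwise risks. Schmidt-Hieber (2013) studied simultaneous rate optimality under all $L_p$ losses.

We borrow several tools. Lemma 2 is a periodic, multivariate form of the inequality of Taikov (1968). Our two ridge parameters follow the rules of Ivanov (1962) and Morozov (1966). The lower bound in Theorem 4 is a standard hidden-bump argument; compare Lepski and Tsybakov (2000). Section 4 builds on Korostelev's product priors and on Donoho's link with optimal recovery.

### 1.2 Contributions

1. We determine the exact minimax $L_\infty$ risk for mixed partial derivatives on Sobolev balls and attain all these risks with one estimator (Theorem 4). Linear estimators fall short at all but at most one order (Proposition 5).
2. We determine the exact $L_\infty$ cost of rate optimality in $L_2$, and the smoothness at which this cost vanishes (Theorem 6 and Corollary 7).
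3. We prove that on Hölder balls of any smoothness $\alpha>1$, no estimator is sharp for two different orders (Theorem 10).

### 1.3 Notation

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $g_k$, $k\in\mathbb Z^d$, be the Fourier coefficients of a function $g$ on $\mathbb T^d$. For $\beta\in\mathbb N_0^d$, $\partial^\beta$ is the mixed partial derivative of order $|\beta|$. Limits are taken as $n\to\infty$. The symbols $\lesssim$, $\asymp$, $O$, $o$, $O_P$ and $o_P$ are uniform over the function class, and $C$ denotes a constant independent of $n$ and $f_0$.

## 2 A midpoint KRR estimator for function derivatives

We observe
$$y_i=f_0(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $X_i$ are uniform on $\mathbb T^d$, the $\varepsilon_i$ are $N(0,\sigma^2)$, and all are independent.

**Definition 1.** A sequence of estimators $\hat f_n$ is *sharp for $\beta$* on a class $\mathcal F$ if
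$$\sup_{f_0\in\mathcal F}\mathbb E\|\partial^\beta\hat f_n-\partial^\beta f_0\|_\infty=(1+o(1))\inf_{T_n}\sup_{f_0\in\mathcal F}\mathbb E\|T_n-\partial^\beta f_0\|_\infty,$$
where the infimum is over all estimators of $\partial^\beta f_0$.

Fix $\alpha>d/2$ and let $w_k=(1+|2\pi k|^2)^{\alpha/2}$. The periodic Matérn kernel
$$K(x,x')=\sum_kw_k^{-2}e^{2\pi ik\cdot(x-x')}$$
has reproducing kernel Hilbert space $\mathbb H$ with $\|g\|_{\mathbb H}^2=\sum_kw_k^2|g_k|^2$. The Sobolev ball is $S^\alpha(R)=\{f:\|f\|_{\mathbb H}\le R\}$. Put
$$\rho=\sigma\sqrt{\frac{d\log n}{\alpha n}},\qquad h=(\rho/R)^{1/\alpha},\qquad A=\log\log n,\qquad\delta=A^{-1/2},$$
and let $\rho'=(1+\delta)\rho$ and $R'=(1+\delta)R$.

With $L_K$ the integral operator of $K$, the KRR smoother $S_\lambda=(L_K+\lambda I)^{-1}L_K$ multiplies $g_k$ by $(1+\lambda w_k^2)^{-1}$. Set $S_0=I$ and $S_\infty=0$. For $g\in\mathbb H$, define
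$$\lambda_1=\min\{\lambda\ge0:\|S_\lambda g\|_{\mathbb H}\le R'\},\qquad\lambda_2=\max\{\lambda\le\infty:\|g-S_\lambda g\|_2\le\rho'\},$$
$$G(g)=\tfrac12(S_{\lambda_1}g+S_{\lambda_2}g).$$
Thus $G(g)$ is the midpoint of the roughest fit the class allows and the smoothest fit the noise allows. For a threshold $\tau\in[0,1]$, let $G_\tau(g)=G(g)\mathbf 1\{\|g\|_2>\tau\rho'\}$.

We apply this rule locally. Write $g=g^{\rm lo}+g^{\rm mid}+g^{\rm hi}$ according to whether $|2\pi k|$ lies in $[0,1/(Ah)]$, $(1/(Ah),A/h]$ or $(A/h,\infty)$. The estimator takes as input $\tau$ and an arbitrary pilot estimator $\check f_n\in L_2(\mathbb T^d)$. The pilot matters only in Section 3.3 and may otherwise be zero.

**Step 1: least squares.** Let $V$ be the space of real trigonometric polynomials with $|2\pi k|\le A/h$. Let $\hat\Sigma$ be the empirical Gram matrix of its orthonormal trigonometric basis, and let $\Omega=\{\|\hat\Sigma-I\|_{\rm op}\le1/\log n\}$. Off $\Omega$, set $\hat f_n=0$. On $\Omega$, let $Y$ be the least squares fit in $V$.

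**Step 2: low frequencies.** Partition $\mathbb N_0$ into $\{0\}$ and the sets $\mathbb N\cap[(1+\delta)^i,(1+\delta)^{i+1})$, $i\ge0$. Put two low frequencies $k,k'$ in the same block if $|k_j|$ and $|k_j'|$ lie in the same set for every $j$. Write $g_B$ for the part of $g$ with frequencies in a block $B$. Let $\hat f_B$ be the $L_2$ projection of $(\check f_n)_B$ onto
$$\{g\in V:g=g_B,\ \|g-Y_B\|_\infty\le t_B\},\qquad t_B=8\sigma\sqrt{|B|\log n/n}.$$

**Step 3: middle frequencies.** Fix $\phi,\psi\in C_c^\infty(\mathbb R^d)$ with values in $[0,1]$, such that the integer translates of $\phi$ sum to one and $\psi=1$ on the support of $\phi$. Let $J=\lfloor1/(A^2h)\rfloor$. For $j\in\{0,\dots,J-1\}^d$, let $\phi_j$ and $\psi_j$ be the periodizations of $\phi(J\cdot-j)$ and $\psi(J\cdot-j)$. The estimator is
$$\hat f_n=\sum_B\hat f_B+\sum_j\phi_j\,G_\tau(\psi_jY^{\rm mid}).\tag{1}$$

## 3 Exact constants for Sobolev class functions

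### 3.1 Preliminaries

Call $\beta$ *admissible* if $|\beta|<\alpha-d/2$. For such $\beta$, let $\theta=\theta_\beta=(2|\beta|+d)/(2\alpha)\in(0,1)$ and
$$I_\beta=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{\xi^{2\beta}\,d\xi}{1+|\xi|^{2\alpha}},\qquad C_\beta^2=\frac{I_\beta}{\theta^\theta(1-\theta)^{1-\theta}},$$
$$\omega_\beta=C_\beta\,\rho^{1-\theta}R^\theta=C_\beta\,\rho\,h^{-|\beta|-d/2}.$$
When $d=1$, $I_\beta=1/(2\alpha\sin\pi\theta)$. Part (a) of the next lemma is Lemma 1 of Liu and Li (2023), optimized over $\lambda$.

**Lemma 2.** *Fix an admissible $\beta$, numbers $a,b>0$, and $\eta\in(0,1)$.*

*(a) If $\|g\|_2\le a\rho$ and $\|g\|_{\mathbb H}\le bR$, then $\|\partial^\beta g\|_\infty\le(1+o(1))a^{1-\theta}b^\theta\omega_\beta$.*

*(b) There is $\Phi\in C_c^\infty(\mathbb R^d)$ such that, for large $n$, the periodization $g$ of $\rho h^{-d/2}\Phi(\cdot/h)$ satisfies $\|g\|_2=a\rho$, $\|g\|_{\mathbb H}\le R$ and $\partial^\beta g(0)>(1-\eta)a^{1-\theta}\omega_\beta$.*

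The second lemma makes no reference to a derivative order, which is why one rule serves all orders.

**Lemma 3.** *Let $\mathcal Q=\{g:\|g\|_2\le\rho',\ \|g\|_{\mathbb H}\le R'\}$ and $g\in\mathbb H$. If $\|g\|_2\le\rho'$, then $G(g)\in\frac12\mathcal Q$. If $\|g\|_{\mathbb H}\le R'$, then $g-G(g)\in\frac12\mathcal Q$.*

### 3.2 The sharp plug-in property

**Theorem 4.** *Let $\beta$ be admissible.*

*(a) For every pilot and every $\tau\in[0,1]$, the estimator (1) satisfies*
$$\sup_{f_0\in S^\alpha(R)}\mathbb E\|\partial^\beta\hat f_n-\partial^\beta f_0\|_\infty\le\big(\max\{\tfrac12,\tau^{1-\theta_\beta}\}+o(1)\big)\,\omega_\beta.$$

*(b) For every $c<1/2$ and all estimators $T_n$,*
$$\sup_{f_0\in S^\alpha(R)}\mathbb P\big(\|T_n-\partial^\beta f_0\|_\infty>c\,\omega_\beta\big)\to1.$$

*Hence the minimax risk is $(\frac12+o(1))\omega_\beta$, and (1) with $\tau=0$ is sharp for every admissible $\beta$.*

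For example, when $d=\alpha=1$, the minimax risk for $f_0$ is asymptotic to $\frac12\sqrt{R\sigma}\,(\log n/n)^{1/4}$.

**Proposition 5.** *Let $\beta$ be admissible. If $T_n$ is linear in $(y_1,\dots,y_n)$, with weights that may depend on the design, then*
$$\sup_{f_0\in S^\alpha(R)}\mathbb E\|T_n-\partial^\beta f_0\|_\infty\ge\big(\theta^\theta(1-\theta)^{1-\theta}-o(1)\big)\,\omega_\beta.$$

**Remark.** This constant exceeds $1/2$ unless $\alpha=2|\beta|+d$. Ordinary plug-in KRR is therefore sharp for at most one order, whatever kernel and $\lambda$ are chosen without looking at the responses.

### 3.3 Simultaneous optimality in $L_2$ and $L_\infty$

The minimax $L_2$ rate for order $m$ is $r_m=n^{-(\alpha-m)/(2\alpha+d)}$. It is governed by frequencies of order $n^{1/(2\alpha+d)}$, far below $1/h$. Define
$$\tau_m=\sqrt{\frac{2m+d}{2\alpha+d}}.$$

**Theorem 6.** *Let $M\in\mathbb N_0$ satisfy $M<\alpha-d/2$.*

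*(a) With $\tau=\tau_M$, the estimator (1) satisfies, for all $|\beta|\le M$,*
$$\|\partial^\beta\hat f_n-\partial^\beta f_0\|_2\le(1+o(1))\|\partial^\beta\check f_n-\partial^\beta f_0\|_2+o_P(r_{|\beta|}).$$
*There is a pilot for which the right side is $O_P(r_{|\beta|})$ for all these $\beta$.*

*(b) Let $|\beta|=M$. Suppose that $\|T_n-\partial^\beta f_0\|_2=o_P(n^\eta r_M)$ uniformly on $S^\alpha(R)$ for every $\eta>0$. Then Theorem 4(b) holds for every $c<\max\{\frac12,\tau_M^{1-\theta_\beta}\}$.*

Together with Theorem 4(a), this shows that $\max\{\frac12,\tau_{|\beta|}^{1-\theta_\beta}\}$ is the exact $L_\infty$ constant among $L_2$ rate-optimal estimators. Allowing logarithmic losses in $L_2$ does not lower it. By part (a), any in-probability $L_2$ constant achieved by the pilot is retained at no further cost.

**Corollary 7.** *Let $M$ be as in Theorem 6. There is an estimator that, for all $|\beta|\le M$, is sharp on $S^\alpha(R)$ and has $L_2$ error $O_P(r_{|\beta|})$, if and only if*
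$$\left(\frac{2\alpha+d}{2M+d}\right)^{\frac{2\alpha-2M-d}{4\alpha}}\ge2.$$

**Remark.** The left side increases with $\alpha$. For $M=0$ the condition is $\alpha/d\ge2.387\ldots$. In dimension one, rate optimality in $L_2$ multiplies the best $L_\infty$ risk for $f_0$ by $2\cdot3^{-1/4}\approx1.52$ when $\alpha=1$. The factor is $2\cdot5^{-3/8}\approx1.09$ when $\alpha=2$, and $1$ when $\alpha=3$.

## 4 Failure of the sharp plug-in property for Hölder class functions

Let $d=1$, $\alpha>1$, $r=\lceil\alpha\rceil-1$ and $\nu=\alpha-r\in(0,1]$. For $f\in C^r(\mathbb R)$, put
$$[f]_\alpha=\sup_{x\ne z}\frac{|f^{(r)}(x)-f^{(r)}(z)|}{|x-z|^\nu}.$$
Let $H^\alpha(L)$ be the set of 1-periodic $f$ with $[f]_\alpha\le L$ and $\|f\|_\infty\le L$. This is the classical Hölder ball; Liu and Li use a smaller class defined by Fourier coefficients. In this section and its proofs, we redefine $\rho$ and $h$ by
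$$\rho^2=\frac{2\sigma^2\log n}{(2\alpha+1)n}=L^2h^{2\alpha+1}.$$
For $0\le m\le r$, Donoho's optimal recovery constant is
$$\Gamma_m=\sup\{f^{(m)}(0):[f]_\alpha\le1,\ \|f\|_{L_2(\mathbb R)}\le1\}.\tag{2}$$
We put $\bar\omega_m=\Gamma_mLh^{\alpha-m}$.

**Lemma 8.** *The supremum in (2) is attained by some $\Phi_m$ with $\|\Phi_m\|_2=1$, and $\Phi_m\notin C^{r+1}(\mathbb R)$.*

In particular, the extremal function for one order is never a multiple of a derivative of the extremal function for a lower order. The next lemma turns this fact into an obstruction for all procedures.

Call a finite set of compactly supported functions on $\mathbb R$ a *cluster* if all its members satisfy $[f]_\alpha\le1$ and $\|f-f_c\|_2<1$ for a common centre $f_c\in C_c^\infty(\mathbb R)$.

**Lemma 9.** *Let $0\le m<m'\le r$. There are $\eta_1>0$ and a cluster $\mathcal F$ with the following property. For every $g\in C^{m'}[-1,1]$, some $f\in\mathcal F$ and $k\in\{m,m'\}$ satisfy*
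$$\sup_{[-1,1]}|g^{(k)}-f^{(k)}|>(1+\eta_1)\Gamma_k.$$

**Theorem 10.** *(a) For $0\le m\le r$, the minimax $L_\infty$ risk for $f_0^{(m)}$ on $H^\alpha(L)$ is $(1+o(1))\bar\omega_m$. One estimator has risk at most $(2+o(1))\bar\omega_m$ for all these $m$.*

*(b) For $0\le m<m'\le r$, there is $\eta_0=\eta_0(\alpha,m,m')>0$ such that all estimators $\hat f_n\in C^{m'}[0,1]$ satisfy*
$$\sup_{f_0\in H^\alpha(L)}\mathbb P\left(\frac{\|\hat f_n^{(m)}-f_0^{(m)}\|_\infty}{\bar\omega_m}+\frac{\|\hat f_n^{(m')}-f_0^{(m')}\|_\infty}{\bar\omega_{m'}}>2+\eta_0\right)\to1.$$
*Hence no estimator is sharp for both $m$ and $m'$.*

**Remark.** The first assertion of (a) is the Korostelev–Donoho theorem. We prove it for our design so that the benchmark in (b) is self-contained. Part (b) shows that the $L_2$ theorem of Efromovich (1998) has no analogue in this setting.

## 5 Practical consideration

The parameters $\lambda_1$ and $\lambda_2$ solve monotone scalar equations in each window, and the fit is computed once for all derivatives. The construction uses $\alpha$, $R$ and $\sigma$. The slowly varying sequences $A$ and $\delta$ were chosen to simplify the proofs. We report no simulations and make no claim about moderate sample sizes.

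## 6 Discussion

Requiring derivative estimates to come from one curve is asymptotically free on Sobolev balls. On Hölder balls it costs a factor greater than one and at most two, whose value we have not determined. Our results assume Gaussian errors and a uniform periodic design, and the Hölder result is univariate. The corresponding constants under unknown smoothness are a natural next question.

## Appendix A: Proofs

Throughout, $n$ is large, $\ell=n\rho^2/(2\sigma^2)$, and $A^{O(1)}$ denotes a quantity bounded by a fixed power of $A$. In both settings,
$$\ell\asymp\log n,\qquad e^{\ell-o(\ell)}\le h^{-d}\le e^\ell.$$
We use two standard inequalities.

**(T1)** (Tropp, 2012, Theorem 1.1.) If $\mathbf e_1,\dots,\mathbf e_n\in\mathbb R^D$ are iid, $\mathbb E\mathbf e_1\mathbf e_1^T=I$ and $|\mathbf e_1|^2\le K_0$, then for $0<t\le1$,
$$\mathbb P\Big(\Big\|n^{-1}\sum_i\mathbf e_i\mathbf e_i^T-I\Big\|_{\rm op}>t\Big)\le2De^{-nt^2/(3K_0)}.$$

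**(T2)** (Gaussian concentration.) If $Z$ is a centred Gaussian vector with covariance at most $s^2I$, and $T$ is a linear map into a Hilbert space, then for $t\ge0$,
$$\mathbb P\big(\|TZ\|>s(\|T\|_{\rm HS}+t\|T\|_{\rm op})\big)\le e^{-t^2/2}.$$

### A.1 Proofs in Section 3.1

**Proof of Lemma 2.** (a) By Cauchy–Schwarz,
$$\|\partial^\beta g\|_\infty^2\le\tilde\kappa^2_{\beta,\lambda}\big(\|g\|_2^2+\lambda\|g\|_{\mathbb H}^2\big),\qquad\tilde\kappa_{\beta,\lambda}^2=\sum_k\frac{(2\pi k)^{2\beta}}{1+\lambda w_k^2}.$$
Riemann sums give $\tilde\kappa_{\beta,\lambda}^2\sim I_\beta\lambda^{-\theta}$ as $\lambda\to0$. Take $\lambda=\theta a^2\rho^2/((1-\theta)b^2R^2)$.

(b) On $\mathbb R^d$, let $|\Phi|_\alpha=\|(-\Delta)^{\alpha/2}\Phi\|_2$. The quotient
$$\partial^\beta\Phi(0)\big/\big(\|\Phi\|_2^{1-\theta}|\Phi|_\alpha^\theta\big)$$
is invariant under dilations and positive multiples. The function with Fourier transform $(-i\xi)^\beta/(1+|\xi|^{2\alpha})$ has
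$$\partial^\beta\Phi(0)=I_\beta,\qquad|\Phi|_\alpha^2=\theta I_\beta,\qquad\|\Phi\|_2^2=(1-\theta)I_\beta.$$
To see this, differentiate $(2\pi)^{-d}\int\xi^{2\beta}(1+\lambda|\xi|^{2\alpha})^{-1}d\xi=I_\beta\lambda^{-\theta}$ at $\lambda=1$. The quotient of this function is therefore $C_\beta$.

By density, some $\Phi\in C_c^\infty$ has quotient arbitrarily close to $C_\beta$. Normalize it so that $\|\Phi\|_2=a$ and $|\Phi|_\alpha$ is slightly below one. Riemann sums give $\|g\|_{\mathbb H}/R\to|\Phi|_\alpha$, and the other two claims follow by scaling. ∎

**Proof of Lemma 3.** Both $S_\lambda$ and $I-S_\lambda$ are contractions in $L_2$ and in $\mathbb H$. If $\|g\|_2\le\rho'$, then $\lambda_2=\infty$ and $2G(g)=S_{\lambda_1}g\in\mathcal Q$. If $\|g\|_{\mathbb H}\le R'$, then $\lambda_1=0$ and $2(g-G(g))=g-S_{\lambda_2}g\in\mathcal Q$. ∎

### A.2 Proofs in Section 3.2

Let $\|g\|_*=\|g\|_2/\rho+\|g\|_{\mathbb H}/R$. For admissible $\gamma$, Lemma 2(a), Parseval's identity and the contraction property give
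$$\|\partial^\gamma g\|_\infty\lesssim\omega_\gamma\|g\|_*,\qquad\|\partial^\gamma g\|_2\le\rho h^{-|\gamma|}\|g\|_*,\qquad\|G_\tau(g)\|_*\le\|g\|_*.\tag{3}$$

**Proof of Theorem 4(a).**

*Least squares.* Let $\mathbf e(x)$ be the vector of basis functions of $V$. Then
$$|\mathbf e(x)|^2=D:=\dim V\asymp(A/h)^d=n^{d/(2\alpha)+o(1)}.$$
By (T1), $\mathbb P(\Omega^c)$ decays faster than any power of $n$. Since $\|\partial^\beta f_0\|_\infty\lesssim1$, the event $\Omega^c$ contributes $o(\omega_\beta)$ to the risk.

On $\Omega$ we have $Y=f_0^{\rm lo}+f_0^{\rm mid}+U+Z$, where $U$ and $Z$ have coefficient vectors
$$\hat\Sigma^{-1}n^{-1}\sum_i\mathbf e(X_i)f_0^{\rm hi}(X_i)\qquad\text{and}\qquad\hat\Sigma^{-1}n^{-1}\sum_i\mathbf e(X_i)\varepsilon_i.$$
Since $f_0^{\rm hi}\perp V$ and $\|f_0^{\rm hi}\|_2\le A^{-\alpha}\rho$, we have $\mathbb E\|U\|_2^2\mathbf 1_\Omega\le4DA^{-2\alpha}\rho^2/n$. On $V$, $\|g\|_*\lesssim A^\alpha\|g\|_2/\rho$, so
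$$\mathbb E\|U\|_*^2\mathbf 1_\Omega\lesssim D/n.\tag{4}$$
Given a design $X$ in $\Omega$, $Z$ is centred Gaussian with covariance at most $s^2I$, where $s^2=\sigma^2/(n(1-1/\log n))$.

*Windows.* We claim that
$$\|\psi_jg^{\rm mid}\|_{\mathbb H}\le(1+C/A)\|g\|_{\mathbb H}.\tag{5}$$
Let $\Lambda$ multiply the $k$th Fourier coefficient by $w_k$. If $k$ is a middle frequency and $l\in\mathbb Z^d$, then
$$|w_{k+l}/w_k-1|\le Cx_l(1+x_l)^\alpha,\qquad x_l=|2\pi l|Ah\le|2\pi l/J|/A.$$
The $l$th coefficient of $\psi_j$ has modulus $J^{-d}|\hat\psi(2\pi l/J)|$, and $\hat\psi$ decays rapidly. Young's convolution inequality gives
$$\|\Lambda(\psi_jg^{\rm mid})-\psi_j\Lambda g^{\rm mid}\|_2\le(C/A)\|g\|_{\mathbb H}.$$
This proves (5), because $0\le\psi_j\le1$.

For a middle frequency $k$, the function $\psi_je^{2\pi ik\cdot x}$ has squared $L_2$ norm $O(J^{-d})$. Its squared $\mathbb H$ norm is $O(J^{-d}(A/h)^{2\alpha})$, because $w_{k+l}\lesssim w_k+w_l$. Also $DJ^{-d}\lesssim A^{3d}$. Thus $g\mapsto\psi_jg^{\rm mid}$ has Hilbert–Schmidt norm $A^{O(1)}$ as a map into $L_2$, and $A^{O(1)}h^{-\alpha}$ as a map into $\mathbb H$. Its operator norm into $L_2$ is at most one.

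Since $\rho/s=\sqrt{2\ell}\,(1-o(\delta))$, (T2) gives, for fixed $a\in(0,1]$ and all $t\ge0$,
$$\mathbb P\big(\|\psi_jZ^{\rm mid}\|_2>a(1+\delta/2)\rho\mid X\big)\le e^{-a^2(1+\delta/2)\ell},\tag{6}$$
$$\mathbb P\big(\|\psi_jZ^{\rm mid}\|_*>A^{O(1)}(1+t)/\sqrt{\log n}\mid X\big)\le2e^{-t^2/2}.\tag{7}$$

*A good event.* Write $Y_j=\psi_jY^{\rm mid}=u_j+v_j$, where $u_j=\psi_jf_0^{\rm mid}$. Call $j$ *heavy* if $\|u_j\|_2>\delta^2\rho$, and *light* otherwise. The heavy set is deterministic. It has $A^{O(1)}$ elements, because $\sum_j\|u_j\|_2^2\lesssim\|f_0^{\rm mid}\|_2^2\le A^{2\alpha}\rho^2$. By (5), also $\|u_j\|_*\lesssim A^\alpha$.

Let $\mathcal E\subset\Omega$ be the event on which:

1. $\|U\|_*\le1/\log n$;
2. $\|Z_B\|_\infty\le\frac78t_B$ for every block $B$;
3. $\|\psi_jZ^{\rm mid}\|_2\le(1+\delta/2)\rho$ for every $j$;
4. $\|\psi_jZ^{\rm mid}\|_*\le\delta^2$ for every heavy $j$.

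By Bernstein's inequality for trigonometric polynomials, $\|Z_B\|_\infty$ is at most twice the maximum of $|Z_B|$ on a grid of at most $n$ points. Each value has conditional variance at most $2\sigma^2|B|/n$, and there are at most $n$ blocks. So condition 2 fails with probability at most $2/n$. For the other conditions use (4), (6) with $a=1$ and $J^d\le e^\ell$, and (7) with $t=(\log n)^{1/4}$. We obtain
$$\mathbb P(\Omega\setminus\mathcal E)\le1/\log n.$$

*Low and high frequencies on $\mathcal E$.* Since $\|U_B\|_\infty\le\sqrt{|B|}\,\|U\|_2\le t_B/8$, the function $(f_0)_B$ belongs to the convex set in Step 2. Hence $\|\hat f_B-(f_0)_B\|_\infty\le2t_B$. With $N=1/(Ah)$, summing a geometric series in each coordinate gives
$$\sum_B\sqrt{|B|}\lesssim\big(\sqrt{N/\delta}+\delta^{-1}\log N\big)^d\lesssim(N/\delta)^{d/2}.$$
By Bernstein's inequality, the low frequencies contribute at most
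$$CN^{|\beta|}\rho\,(N/\delta)^{d/2}\lesssim A^{-d/4}\omega_\beta.$$
Lemma 2(a), with $a$ arbitrarily small, gives $\|\partial^\beta f_0^{\rm hi}\|_\infty=o(\omega_\beta)$.

*Middle frequencies on $\mathcal E$.* Let $\Delta_j=G_\tau(Y_j)-u_j$, and let $\gamma$ be admissible. By (5), $\|\psi_jU^{\rm mid}\|_*\le\delta^2$.

If $j$ is light, then $\|Y_j\|_2\le(1+\delta/2+2\delta^2)\rho\le\rho'$. Lemma 3 gives $G_\tau(Y_j)\in\frac12\mathcal Q$. Moreover, $\|\partial^\gamma u_j\|_\infty=o(\omega_\gamma)$ by (5) and Lemma 2(a).

If $j$ is heavy, then $\|v_j\|_*\le2\delta^2$. Hence $\|\partial^\gamma v_j\|_\infty=o(\omega_\gamma)$ and $\|Y_j\|_{\mathbb H}\le(1+C\delta^2)R\le R'$. Above the threshold, Lemma 3 gives $Y_j-G_\tau(Y_j)\in\frac12\mathcal Q$. Otherwise $Y_j-G_\tau(Y_j)=Y_j$ has $L_2$ norm at most $\tau\rho'$.

In every case, Lemma 2(a) yields
$$\max_j\|\partial^\gamma\Delta_j\|_\infty\le\big(\max\{\tfrac12,\tau^{1-\theta_\gamma}\}+o(1)\big)\,\omega_\gamma.\tag{8}$$
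Since $\phi_j\psi_j=\phi_j$, the error in estimating $f_0^{\rm mid}$ is $\sum_j\phi_j\Delta_j$. Apply $\partial^\beta$ and Leibniz's rule. The term $\sum_j\phi_j\partial^\beta\Delta_j$ is a convex combination, so it obeys (8) with $\gamma=\beta$. The windows have bounded overlap, so every other term is $O(Jh\,\omega_\beta)=O(A^{-2}\omega_\beta)$. This proves the asserted bound on $\mathcal E$.

*The remaining event.* On all of $\Omega$, (3) and the same decomposition give
$$\frac{\|\partial^\beta(\hat f_n-f_0)\|_\infty}{\omega_\beta}\le A^{O(1)}\Big(1+\max_j\|v_j\|_*+\max_B\frac{\|U_B+Z_B\|_\infty}{t_B}\Big).$$
By (4), (5), (7) and the grid bound, the right side has second moment $A^{O(1)}$ on $\Omega$. By Cauchy–Schwarz, its integral over $\Omega\setminus\mathcal E$ is at most $A^{O(1)}/\sqrt{\log n}=o(1)$. ∎

**The bump family.** The three Sobolev lower bounds use the function $g$ of Lemma 2(b), with suitable $a$ and $\eta$. Let $H=\partial^\beta g(0)$. Take $N_0\asymp h^{-d}$ translates $g_j=g(\cdot-x_j)$ with disjoint supports.

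Under $\mathbb P_{g_j}$, the log-likelihood ratio against $\mathbb P_0$ has mean $a^2\ell$. Its variance is $O(\ell)$, since $\|g\|_\infty\to0$. By Chebyshev's inequality, for any fixed $a'>a$,
$$\mathbb P_{g_j}(E)\le e^{a'^2\ell}\,\mathbb P_0(E)+o(1),\tag{9}$$
uniformly over $j$ and events $E$.

**Proof of Theorem 4(b).** Choose $a<a'<1$ and $\eta$ so that $H>2c\,\omega_\beta$. The events $E_j=\{\|T_n-\partial^\beta g_j\|_\infty\le c\,\omega_\beta\}$ are disjoint. Hence some $j$ has $\mathbb P_0(E_j)\le1/N_0=e^{-\ell+o(\ell)}$. By (9), $\mathbb P_{g_j}(E_j)\to0$. ∎

**Proof of Proposition 5.** Let $\mathcal R$ be the maximal risk, which we may assume finite. Let $T_n[f]$ be the estimator applied to the noiseless responses $f(X_i)$. Put $s_j^2=\sum_ig_j(X_i)^2$. Since $nh^d/\log n\to\infty$, (T1) with $D=1$ and a union bound show that
$$\Omega_1=\{|s_j/(\sqrt n\,a\rho)-1|\le\eta\text{ for all }j\}$$
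has probability tending to one.

Fix a design in $\Omega_1$ and take $f_0=0$. The variables $\xi_j=\sum_ig_j(X_i)\varepsilon_i/(\sigma s_j)$ are independent standard normals. Moreover, $T_n$ is the sum of $\sum_j\sigma\xi_jT_n[g_j]/s_j$ and an independent centred term. Let $j^*$ maximize $|\xi_j|$. Symmetry under sign changes and permutations gives
$$\mathbb E_0\big[\|T_n\|_\infty\mid X\big]\ge\mathbb E_0\big[\operatorname{sign}(\xi_{j^*})T_n(x_{j^*})\mid X\big]=\frac{\mathbb E\max_j|\xi_j|}{N_0}\sum_j\frac{\sigma T_n[g_j](x_j)}{s_j}.$$
Here $\mathbb E\max_j|\xi_j|\sim\sqrt{2\ell}=\sqrt n\rho/\sigma$. Jensen's inequality under $g_j$ gives $\mathbb E|T_n[g_j](x_j)-H|\le\mathcal R$. Integrating over $\Omega_1$, we obtain
$$\mathcal R\ge\frac{1+o(1)}a\left(\frac{H\,\mathbb P(\Omega_1)}{1+\eta}-\frac{\mathcal R}{1-\eta}\right).$$
Letting $n\to\infty$ and then $\eta\to0$ gives $\liminf\mathcal R/\omega_\beta\ge a^{1-\theta}/(1+a)$. Take $a=(1-\theta)/\theta$. ∎

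### A.3 Proofs in Section 3.3

Substituting the definitions gives
$$e^{(1-\tau_m^2)\ell}\rho^2h^{-2m}\asymp r_m^2(\log n)^{(\alpha-m)/\alpha}.\tag{10}$$
In particular $A^{O(1)}\rho h^{-m}=o(r_m)$, since $\tau_m<1$.

**Proof of Theorem 6.** (a) Let $m=|\beta|\le M$ and work on $\mathcal E$. Projection onto a convex set containing $(f_0)_B$ does not increase the $L_2$ distance to $(f_0)_B$. On each block, $|k^\beta|$ either vanishes identically or varies by a factor at most $(1+\delta)^m$. Hence
$$\Big\|\partial^\beta\Big(\sum_B\hat f_B-f_0^{\rm lo}\Big)\Big\|_2\le(1+\delta)^m\|\partial^\beta(\check f_n-f_0)\|_2.$$
Also $\|\partial^\beta(f_0-f_0^{\rm lo})\|_2\le R(Ah)^{\alpha-m}=o(r_m)$.

It remains to bound the second sum in (1). Let $N_+$ count the windows with $\|Y_j\|_2>\tau\rho'$. A light window of this kind has $\|\psi_jZ^{\rm mid}\|_2>\tau(1+\delta/2)\rho$. By (6),
$$\mathbb EN_+\mathbf 1_{\mathcal E}\le A^{O(1)}+e^{(1-\tau^2)\ell-\tau^2\delta\ell/2}.$$
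On $\mathcal E$ we have $\|G_\tau(Y_j)\|_*\lesssim A^\alpha$, by Lemma 3 for light windows and by (3) for heavy ones. Bounded overlap, Leibniz's rule and (3) give
$$\Big\|\partial^\beta\sum_j\phi_jG_\tau(Y_j)\Big\|_2^2\le A^{O(1)}N_+\,\rho^2h^{-2m}.$$
Now $\tau\ge\tau_m$, and $e^{-\tau^2\delta\ell/2}$ decays faster than any power of $\log n$. By (10), the right side is $o_P(r_m^2)$. This proves the inequality.

For the pilot, take the least squares fit on the frequencies $|2\pi k|\le N=n^{1/(2\alpha+d)}$. The least squares decomposition in the proof of Theorem 4(a) bounds its error by $O_P(N^{m-\alpha}+N^m\sqrt{N^d/n})=O_P(r_m)$.

(b) By Theorem 4(b), it suffices to treat $0<c<\tau_M^{1-\theta}$. Choose $a<a'<\tau_M$, $\zeta>0$ and the bump family so that $H\ge(c+2\zeta)\omega_\beta$. There are disjoint balls $W_j$ of volume $\asymp h^d$ on which $\partial^\beta g_j\ge(c+\zeta)\omega_\beta$. For $\eta>0$, let
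$$E_j=\{\|T_n-\partial^\beta g_j\|_\infty\le c\,\omega_\beta\}\cap\{\|T_n\|_2\le n^\eta r_M\}.$$
On $E_j$ we have $\int_{W_j}T_n^2\gtrsim\omega_\beta^2h^d\asymp\rho^2h^{-2M}$. By (10), at most $Cn^{2\eta}e^{(1-\tau_M^2)\ell}$ of these events can occur together. So some $j$ has
$$\mathbb P_0(E_j)\le n^{2\eta}e^{-\tau_M^2\ell+o(\ell)}.$$
For small $\eta$, (9) gives $\mathbb P_{g_j}(E_j)\to0$. The second event defining $E_j$ has $\mathbb P_{g_j}$-probability tending to one, by the hypothesis and because $\|\partial^\beta g_j\|_2=o(r_M)$. Therefore the first has probability tending to zero. ∎

**Proof of Corollary 7.** The displayed condition says that $\tau_M^{1-\theta_\beta}\le1/2$ when $|\beta|=M$. It is necessary by Theorem 6(b). It implies the same inequality for $|\beta|<M$, so it is sufficient by Theorems 4 and 6(a). ∎

### A.4 Proofs in Section 4

If $[f]_\alpha\le1$ and $I$ is a unit interval, then Taylor's formula and the equivalence of norms on polynomials of degree at most $r$ give
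$$\max_{k\le r}\sup_I|f^{(k)}|\le C(1+\|f\|_{L_2(I)}).\tag{11}$$

We also need a *truncation* step. Suppose that $[f]_\alpha\le1$ and $f\in L_2(\mathbb R)$. Let $\chi$ be a smooth cutoff equal to one near zero. By (11) and Leibniz's rule, $[\chi(\cdot/T)f]_\alpha\le1+O(T^{-\nu})$. Dividing by this bound shows that $f$ is a limit, in $L_2(\mathbb R)$ and in $C^r[-1,1]$, of compactly supported functions with seminorm at most one.

**Proof of Lemma 8.** A maximizer exists by (11), the Arzelà–Ascoli theorem and Fatou's lemma. The dilation $f\mapsto s^\alpha f(\cdot/s)$ preserves the seminorm. It multiplies $\|f\|_2$ by $s^{\alpha+1/2}$ and $f^{(m)}(0)$ by $s^{\alpha-m}$. Thus $\|\Phi_m\|_2=1$, and
$$f^{(m)}(0)\le\Gamma_m\|f\|_2^{p_m}\quad\text{whenever }[f]_\alpha\le1,\qquad p_m=\frac{\alpha-m}{\alpha+1/2}.\tag{12}$$

Call an open interval $W$ *free* if, for each $\chi\in C_c^\infty(W)$, we have $[\Phi_m+t\chi]_\alpha\le1$ for small $|t|$. If such a $\chi$ vanishes near zero, (12) gives $\|\Phi_m+t\chi\|_2\ge1$, and hence $\int\Phi_m\chi=0$. So $\Phi_m$ vanishes on every free interval.

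Suppose that $u=\Phi_m^{(r)}$ is continuously differentiable. It is bounded by (11). It is nonconstant, because $\Phi_m$ is a nonzero element of $L_2(\mathbb R)$. We show that, for some $c_0>0$, every $x_0$ satisfies
$$u'(x_0)=0\quad\text{or}\quad|u'(x_0)|\ge c_0.\tag{13}$$

If $\nu=1$ and $|u'(x_0)|<1$, then $x_0$ lies in a free interval. So (13) holds with $c_0=1$.

If $\nu<1$, the quotient $Q(x,z)=|u(x)-u(z)|/|x-z|^\nu$ extends continuously by zero to the diagonal. It tends to zero as $|z|\to\infty$, locally uniformly in $x$. There are two cases.

- If $Q(x_0,z)<1$ for all $z$, then $\sup_{W\times\mathbb R}Q<1$ for some open interval $W\ni x_0$. This interval is free, so $u'(x_0)=0$.
- If $Q(x_0,z)=1$ for some $z$, then $x_0$ minimizes $|x-z|^\nu-|u(x)-u(z)|$. Hence $|u'(x_0)|=\nu|x_0-z|^{\nu-1}\ge\nu(2\|u\|_\infty)^{(\nu-1)/\nu}$.

This proves (13). By continuity, either $u'\equiv0$ or $|u'|\ge c_0$ everywhere. Both are impossible for a bounded nonconstant function. ∎

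**Proof of Lemma 9.** Let $q=m'-m$. For $w\in C_c^\infty(\mathbb R)$ and $k\in\{m,m'\}$, define the smooth functions
$$E_k(x)=\int\Phi_k(z)w(x+z)\,dz,\qquad F_k=p_k\Gamma_kE_k.$$
If $F_m^{(q)}(0)=F_{m'}(0)$ for every $w$, then the $q$th distributional derivative of $\Phi_m$ is a multiple of $\Phi_{m'}\in C^r$. This contradicts Lemma 8. We can therefore fix $w$ and $\chi\in C_c^\infty(-1,1)$ such that
$$\Xi:=(-1)^q\int F_m\chi^{(q)}-\int F_{m'}\chi\ne0.$$
Choose $\zeta>0$ with $4\zeta(\Gamma_m\|\chi^{(q)}\|_1+\Gamma_{m'}\|\chi\|_1)<|\Xi|$.

For small $t>0$, $x\in[-1,1]$ and $k\in\{m,m'\}$, put
$$f_{k,x,\pm}=\pm s^\alpha\Phi_k((\cdot-x)/s),\qquad\text{where }s^{\alpha+1/2}=1\pm tE_k(x)-\zeta t.$$
These functions have seminorm at most one. Dilation is continuous in $L_2$, so as $t\to0$ we have, uniformly in $x$,
$$\|f_{k,x,\pm}-tw\|_2^2=1-2\zeta t+o(t),$$
$$f_{k,x,\pm}^{(k)}(x)=\pm\Gamma_k(1-p_k\zeta t)+tF_k(x)+O(t^2).$$
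Fix $t$ so small that the first quantity is below one and the $O(t^2)$ term has modulus at most $\Gamma_k\zeta t$.

Suppose that some $g\in C^{m'}[-1,1]$ satisfies
$$\sup_{[-1,1]}|g^{(k)}-f^{(k)}|\le(1+2\zeta t)\Gamma_k$$
for both $k$ and every $f$ in this family. Evaluating at $x$ with both signs, and using $p_k<1$, gives $|g^{(k)}(x)-tF_k(x)|\le4\Gamma_k\zeta t$. Integration by parts gives
$$(-1)^q\int g^{(m)}\chi^{(q)}-\int g^{(m')}\chi=0.$$
Hence $|\Xi|\le4\zeta(\Gamma_m\|\chi^{(q)}\|_1+\Gamma_{m'}\|\chi\|_1)$, a contradiction.

By (11) and Arzelà–Ascoli, the family is totally bounded in $C^r[-1,1]$. Take a finite net within it and truncate its members, with total error at most $\zeta t\min(\Gamma_m,\Gamma_{m'})$ in every derivative up to order $r$. Sufficiently accurate truncation keeps their distances to $tw$ below one. The result is a cluster with the required property for $\eta_1=\zeta t$. ∎

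**Proof of Theorem 10.**

*Lower bounds.* Suppose we are given finitely many clusters. Suppose also that each has a rule declaring when a function on $[-1,1]$ *misses* a member, such that every function misses at least one member.

Divide $[0,1]$ into $\lfloor1/(Th)\rfloor$ equal cells with centres $x_j$, where $T$ is a large constant. Share the cells evenly among the clusters. Independently in each cell, draw a uniform member $f_j$ of its cluster, and let $f_0$ be the periodization of
$$\sum_jLh^\alpha f_j((\cdot-x_j)/h).$$
Choose $T$ so that the rescaled members and centres are supported inside their cells, and so that distinct supports are at least $T'h$ apart, where $T'^\nu\ge2\|f^{(r)}\|_\infty$ for every member $f$. Then $f_0\in H^\alpha(L)$.

We claim that, with probability tending to one, each cluster has a cell in which the rescaled estimate $\hat f_n(x_j+h\,\cdot)/(Lh^\alpha)$ misses $f_j$.

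Given the design, let $p_{j,f}$ be the density of the responses in cell $j$ when $f_j=f$. Given all the data, the $f_j$ are independent, with posterior laws $\pi_j$. For a cluster $\mathcal F$, the posterior probability of no miss is at most $\prod_j(1-\min_f\pi_j(f))$, where the product is over its cells. The factors are independent given the design, so
$$\mathbb P(\text{no miss}\mid X)\le\prod_j\Big(1-\frac1{|\mathcal F|}\int\min_{f\in\mathcal F}p_{j,f}\Big).\tag{14}$$

Choose $a,a'$ with $\max_f\|f-f_c\|_2^2<a<a'<1$. Under $p_{j,f_c}$, the variable $\log(p_{j,f}/p_{j,f_c})$ is $N(-\kappa_{j,f},2\kappa_{j,f})$, where
$$\kappa_{j,f}=\frac{L^2h^{2\alpha}}{2\sigma^2}\sum_i(f-f_c)^2\big((X_i-x_j)/h\big).$$
This quantity has mean $\ell\|f-f_c\|_2^2$ and variance $o(1)$. By the inequalities of Chebyshev and Markov, with probability tending to one at least half the cluster's cells have $\max_f\kappa_{j,f}\le a\ell$.

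In such a cell, all the log ratios exceed $-a'\ell$ with $p_{j,f_c}$-probability at least $1/2$. Hence $\int\min_fp_{j,f}\ge e^{-a'\ell}/2$. There are $e^{\ell-o(\ell)}$ such cells, so (14) tends to zero. This proves the claim.

Fix $\eta>0$ and $k\le r$. By (2) and truncation, there is a cluster $\{f,-f\}$ with centre zero and $f^{(k)}(0)>(1-\eta)\Gamma_k$. Every estimate of the $k$th derivative at zero differs from the value for one of these members by more than $(1-\eta)\Gamma_k$. The claim gives the lower bound in (a).

For (b), use three clusters: the cluster of Lemma 9, and these two-point clusters for $k=m,m'$ with $\eta=\eta_1/2$. With probability tending to one, both normalized losses exceed $1-\eta_1/2$, and one of them exceeds $1+\eta_1$. Take $\eta_0=\eta_1/2$.

*Upper bounds in (a).* Fix $\eta>0$. By (2), (11) and Arzelà–Ascoli, there is $T\ge1$ such that, for all $m\le r$,
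$$[g]_\alpha\le1,\quad\|g\|_{L_2[-T,T]}\le1+1/T\quad\Longrightarrow\quad|g^{(m)}(0)|\le(1+\eta)\Gamma_m.\tag{15}$$
Consider the arcs $I_j=[(j-T-1)h,(j+T+1)h]$, $0\le j\le1/h$. Let $V_j$ consist of the functions that vanish off $I_j$ and are polynomials of degree at most $r$ on each of $N$ equal pieces of $I_j$. Let $\Pi_j$ be the orthogonal projection of $\mathbb R^n$ onto their evaluation vectors. Put
$$\mathcal S(f)=n^{-1/2}\max_j|\Pi_j(y-f(X))|.$$

Fix $\zeta\in(0,1)$. By (T1) with $K_0\asymp1/h$, the empirical and $L_2$ norms agree within a factor $1+\zeta$ on every $V_j$, outside an event whose probability decays faster than any power of $n$. On that exceptional event we output zero, which contributes $o(\bar\omega_m)$ to the risk. We work on its complement.

For $f,f'\in H^\alpha(L)$, let $g=(f-f')/2$. Piecewise Taylor expansion approximates $g$ on $I_j$ by an element of $V_j$, with uniform error at most $L((2T+2)h/N)^\alpha$. If $N$ is a large constant, this error is at most $\zeta\rho$ in both the $L_2$ and empirical norms on $I_j$. Consequently,
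$$\|g\|_{L_2(I_j)}\le(1+\zeta)\Big(\frac{\mathcal S(f)+\mathcal S(f')}2+\zeta\rho\Big)+\zeta\rho.\tag{16}$$

Define the nonempty set
$$\mathcal C=\Big\{f\in H^\alpha(L):\mathcal S(f)<\max\big(\rho,\inf_{H^\alpha(L)}\mathcal S\big)+\zeta\rho\Big\}.$$
By (T2) and a union bound, $\mathcal S(f_0)<(1+\zeta)\rho$ with probability tending to one, and $\mathcal S(f_0)/\rho$ has bounded second moment. On this event, $f_0\in\mathcal C$ and $\mathcal S<(1+2\zeta)\rho$ on $\mathcal C$. For small $\zeta$, (15) and (16) then show that the $m$th derivatives of any two members of $\mathcal C$ differ by at most $2(1+\eta)\bar\omega_m$.

Thus any member of $\mathcal C$ has error at most $2(1+\eta)\bar\omega_m$ for every $m$. For a single $m$, the pointwise midrange of $\{f^{(m)}:f\in\mathcal C\}$ has error at most $(1+\eta)\bar\omega_m$. Both estimators can be defined measurably using a sequence that is dense in $H^\alpha(L)$ for the $C^r$ norm.

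Whatever the value of $\mathcal S(f_0)$, (11) and (16) bound both errors by $C\bar\omega_m(1+\mathcal S(f_0)/\rho)$. The bounds therefore pass to expectations by uniform integrability. Letting $\eta\to0$ sufficiently slowly completes the proof. ∎
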